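\documentclass[twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\epsilon}
\newcommand{\s}{\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Ad}{{\mathsf A}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On the Precision Needed to Bootstrap Inference in Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Cavity Approximation tries to turn an arbitrary algorithm for single-site
marginals into more precise ones, by running it on graphs in which sites have
been removed or clamped. We determine how precise the starting algorithm must
be for any such scheme to work on general graphical models. If its relative
error is $\e$ on all these graphs, importance sampling reaches any precision on
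$N$ variables at a cost $e^{\e^2N}$, up to polynomial factors. Our main result
is a matching lower bound. For every rational $0\le a<1/2$ we construct Ising
models, with large degrees and strong couplings, in which all cavity marginals
can be computed in polynomial time with relative error $O(N^{-a})$, while it is
NP-hard to improve on this by more than a constant factor, even for the
magnetizations of the original model. Under the randomized Gap Exponential Time
Hypothesis the cost is $e^{\Omega(\e^2N)}$, so the threshold for polynomial
bootstrapping is $\e\asymp\sqrt{\log N/N}$. Errors as small as $N^{-a}$, for
any $a<1/4$, can be NP-hard to improve also in dense models with bounded total
coupling per spin, where the starting estimate may be any fixed point of Belief
Propagation.
\end{abstract}

\maketitle

\section{Introduction}

Message-passing algorithms often give marginals that are close to the exact
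ones, and it is natural to try to use them to correct their own errors. For
Belief Propagation (BP) and the associated Bethe approximation \cite{YFW}, a
way of doing this was proposed by Montanari and Rizzo \cite{MR}. Rizzo,
Wemmenhove and Kappen \cite{RWK} recast it as a hierarchy CA[$k$] of cavity
approximations, of cost $N^{k+1}$, in which each level calls the previous one
on graphs with some sites removed and others clamped. They pointed out that
{\it a)} the lowest level can be any algorithm for single-site marginals, and
they expected that {\it b)} the precision increases with $k$ whenever BP
converges and its estimates are good.

This raises a question that does not depend on the details of the hierarchy:
how good must an inference algorithm be before it can be bootstrapped to
arbitrary precision? For partition functions the answer is a classical theorem
of Sinclair and Jerrum \cite{SJ}. Estimates for all clamped systems that are
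correct within a polynomial factor can always be made arbitrarily precise in
randomized polynomial time. For marginals the errors of successive clampings
accumulate, and that theorem applies directly only to errors $O(\log N/N)$.

In this work we answer the question for marginals. Let $\e$ be the relative
error of the starting algorithm. We show that:
i) arbitrary precision can be reached at a cost $e^{\e^2N}$, up to polynomial
factors, on every graphical model;
ii) under a standard complexity hypothesis, there are Ising models on which
even a fixed constant improvement costs $e^{\Omega(\e^2N)}$, although the
starting algorithm is itself polynomial;
iii) for errors $N^{-a}$ with $a<1/4$, polynomial-time improvement can fail
also with weak interactions and with BP as the starting point, unless
NP${}\subseteq{}$BPP.
The first statement is an application of sequential importance sampling
\cite{Knuth,CD}. The second is our main result. The models in ii) and iii) have
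degrees that grow as $\e$ decreases, and we do not determine the threshold for
graphs of bounded degree.

\section{Bootstrapping: basic ideas}

A graphical model on $N$ finite-valued variables is a distribution
$P(x)=w(x)/Z$, where $w\ge0$ is a product of factors that can be evaluated in
polynomial time. A {\it cavity model} is obtained from it by removing any set
of variables, together with their interactions, and clamping any other set to
values of positive probability. For an Ising model,
\begin{equation}
P(\s)\propto\exp\Big(\sum_{i<j}J_{ij}\s_i\s_j+\sum_iH_i\s_i\Big),
\end{equation}
removing spin $i$ amounts to setting $\s_i=0$.

A {\it base algorithm with error $\e$} is a deterministic algorithm which,
given any cavity model and any free variable in it, returns a distribution
whose entries are within a factor $e^{\pm\e}$ of those of the exact marginal.
For spins it suffices to compute the log-odds $\log[P(\s_i=1)/P(\s_i=-1)]$,
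that is twice the local field, with additive error $\e$. We ask two things:
\begin{enumerate}
\item At what cost can a base algorithm be made arbitrarily precise?
\item Is a modest improvement substantially cheaper?
\end{enumerate}

\begin{theorem}\label{up}
Given a base algorithm with error $\e$, the partition function and any chosen
marginal can be estimated with relative error $\delta\in(0,1)$, with
probability at least $3/4$, using $O(Ne^{\e^2N}\delta^{-2})$ calls and
polynomial additional work per call.
\end{theorem}

Our lower bounds start from the following known fact. There are constants $d$
and $\gamma>0$ for which this problem is NP-hard \cite{PY,ALMSS}:
\begin{quote}
(MC) Given a graph $G$ with $K$ vertices and degrees at most $d$, find a cut
whose size is within $\gamma K$ of the maximum.
\end{quote}
The randomized Gap Exponential Time Hypothesis (Gap-ETH) \cite{Dinur,MaRa}
states that, for some $c,c'>0$, no randomized algorithm running in time
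$2^{cm}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those
in which every assignment violates at least $c'm$ clauses. The reductions of
\cite{PY} have linear size, so under Gap-ETH the problem (MC), for a suitable
$\gamma$, takes time $2^{\Omega(K)}$. We fix $d$ and $\gamma$ from now on.

\begin{theorem}\label{low}
There are constants $C,D,t_0$ and explicit Ising models $\M(G,t,b)$, indexed by
a graph $G$ as in (MC), an integer $t\ge t_0$ and $b\in\{0,1,2\}^K$, with the
following properties. Put $\e=1/t$. The models have $N=DK/\e^2$ spins, degrees
$O(\e^{-2})$, and couplings and fields of size $O(N)$.

(a) They have a base algorithm with error $C\e$ that runs in time polynomial
in $N$.

(b) For every $t\ge t_0$, problem (MC) can be solved in time polynomial in $N$
with $K$ queries, each of which returns the magnetizations of one model
$\M(G,t,b)$ with additive error $\e/10$.
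\end{theorem}

The two parts are deliberately asymmetric. Part (a) gives relative accuracy
after arbitrary removals and clampings. Part (b) only involves additive
accuracy, with no site removed or clamped.

\begin{corollary}\label{cor}
(i) For every rational $0\le a<1/2$ there is a family of Ising models that has
a polynomial-time base algorithm with error $O(N^{-a})$, and on which it is
NP-hard to compute magnetizations with error $cN^{-a}$, for some $c>0$.

(ii) Assume Gap-ETH. Choose any polynomial-time computable $t=t(K)\ge t_0$ such
that $\e^2N/\log N\to\infty$. Then every randomized algorithm that computes the
magnetizations of the models $\M(G,t,b)$ with error $\e/10$ has worst-case
running time $e^{\Omega(\e^2N)}$.
\end{corollary}

\pf For (i) take $t=t_0+\lceil K^{a/(1-2a)}\rceil$. Then $N$ is polynomial in
$K$ and $\e=\Theta(N^{-a})$. For (ii) note that $\e^2N=DK$ and $N=2^{o(K)}$. In
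both cases apply Theorem \ref{low}(b), taking medians of repeated runs if the
algorithm is randomized. \eop

Under Gap-ETH, therefore, an error $\e$ can be bootstrapped in polynomial time
on all models if $\e=O(\sqrt{\log N/N})$, and in general not if $\e$ is of
larger order. The cost in the second case is $e^{\Theta(\e^2N)}$.

\section{Correcting the base algorithm}

In \cite{RWK} the joint distribution of the neighbors of a site is rebuilt by
clamping them one after the other. To prove Theorem \ref{up} we do the same for
the entire system, and then correct the result with the known weight $w$:
{\tt\begin{enumerate}
\item for $i=1,\dots,N$: obtain the estimate $Q(x_i|x_1,\dots,x_{i-1})$ from
the base\\ algorithm, draw $x_i$ from it and clamp it
\item record $w(x)/Q(x)$, where $Q(x)$ is the\\ product of the probabilities
used
\item repeat and average
\end{enumerate}}
Since $P$ and $Q$ have the same support, the recorded value has mean $Z$. Let
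$r_i$ be the ratio of the exact to the estimated conditional probability at
step $i$. Given the previous steps, $r_i$ has mean one and lies in
$[e^{-\e},e^{\e}]$. Averaging the inequality
$(e^\e-r_i)(r_i-e^{-\e})\ge0$ shows that the conditional mean of $r_i^2$ is at
most $2\cosh\e-1\le e^{\e^2}$. The recorded value is $Z\prod_ir_i$, so its
second moment is at most $Z^2e^{\e^2N}$. By Chebyshev's inequality
$O(e^{\e^2N}\delta^{-2})$ repetitions suffice. A marginal is the ratio of a
clamped partition function to $Z$, and both are estimated in this way. \eop

\section{A block of spins with a hidden sign}

To prove Theorem \ref{low} we need to store a hard problem in variables that no
clamping can expose. We use about $\e^{-2}$ spins to store one sign, as the
value of their sum.

\subsection{The models}

Let $\kappa\le1/(16d)$ be a positive rational and $D$ an even positive integer,
both to be fixed in Section \ref{hard}. We take $t_0\ge\max(4,D^{1/4})$ and put
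$n=Dt^2$, $N=Kn$. Each vertex $v$ of $G$ is replaced by a block of $n$ spins.
Half of them have a label $\xi_i=1$ and the others $\xi_i=-1$. Define
\begin{equation}
Y_v=\sum_{i\in v}\s_i,\qquad X_v=\sum_{i\in v}\xi_i\s_i .
\end{equation}
The model $\M(G,t,b)$ has $P(\s)\propto e^{{\mathcal H}(\s)}$, where
\begin{eqnarray}
{\mathcal H}&=&\sum_v\big[-2N(Y_v-b_v)^2+\e\,(Y_v-1)X_v\big]\nonumber\\
&&-\frac{\kappa}{n}\sum_{(uv)\in G}X_uX_v .\label{ham}
\end{eqnarray}
This is quadratic in the spins, so it is an Ising model, with the degrees and
couplings stated in Theorem \ref{low}. In a cavity model $X_v$ and $Y_v$ include
the clamped spins and omit the removed ones. Given the other blocks, block $v$
has weight
\begin{equation}
\exp\big[-2N(Y-b)^2+\e(Y-1)X+hX\big],\label{block}
\end{equation}
where we have dropped the index $v$, and
\begin{equation}
h=h_v=-\frac{\kappa}{n}\sum_{u\in\partial v}X_u,\qquad |h|\le\frac1{16}.
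\end{equation}

If $b=1$ and all the spins are free, $Y$ is even and the first term forces
$Y-1=\pm1$. This is the hidden sign. The mechanism that protects it is as
follows. Suppose that, after clamping, the free spins have a variance of order
$r$ left. Reversing the sign changes the log-odds of a spin by $O(\e+1/r)$, and
it changes $X$ by $O(1+\e r)$. When $r\gg1/\e$, single spins hardly feel the
sign. When $r\lesssim1/\e$, the sign hardly feels the other blocks. In neither
case do we need to solve the hard problem in order to estimate a marginal.

\subsection{Admissible configurations}

Fix a cavity model and write $S=Y-b$. We call a configuration of a block
{\it admissible} if $|S|$ takes its minimum value $S_0$ over the configurations
of the free spins of that block.

All values of $S$ have the same parity. Hence an inadmissible configuration has
$|S|\ge S_0+2$ and $S^2-S_0^2\ge2(|S|+S_0)$. The last two terms in the exponent
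of (\ref{block}) are together at most $n(|S|+1)$ in absolute value. The ratio
of an inadmissible weight to an admissible one is therefore at most
\[
\exp[-(4N-2n)(|S|+S_0)]\le e^{-4N}.
\]
Summing over configurations and blocks, all blocks are admissible with
probability at least $1-e^{-N}$.

Restricting every cavity model to its admissible configurations thus changes
log-partition functions by $O(e^{-N})$. The same is true of magnetizations, and
of log-odds, which are differences of two log-partition functions. As
$e^{-N}\le\e/D$, we make this restriction until the end of Section \ref{hard}.

\subsection{Response of a block}

We need some facts about spins with a fixed sum, which are proved in Appendix
\ref{app}. Consider $m$ spins with arbitrary labels $\xi_i=\pm1$ and
$X=\sum_i\xi_i\s_i$. Let $Z_k(\theta)$ be the sum of $e^{\theta X}$ over the
configurations with exactly $k$ plus spins. Let $\av{\cdot}_{k,\theta}$ be the
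corresponding average, and put $r_k=\min(k,m-k)$.

\begin{lemma}\label{fixed}
For all real $\theta$,
\begin{equation}
\partial_\theta\av{X}_{k,\theta}={\rm Var}_{k,\theta}X\le16r_k,\label{var}
\end{equation}
\begin{equation}
\big|\av{X}_{k+1,\theta}-\av{X}_{k,\theta}\big|\le2 .\label{step}
\end{equation}
For $|\theta|\le1$, whenever all indices are between $0$ and $m$,
\begin{equation}
e^{-2}\le\frac{(k+1)Z_{k+1}}{(m-k)Z_k}\le e^2,\label{ratio}
\end{equation}
\begin{equation}
0\le\log\frac{Z_k^2}{Z_{k-1}Z_{k+1}}\le\frac{56}{r_k}.\label{second}
\end{equation}
\end{lemma}

In a block, the admissible configurations have one value, or two consecutive
values, of the number $k$ of free plus spins. Let $f(h)$ be the average of
$X/n$ with weight $e^{hX}$ at the smallest admissible $k$.

\begin{lemma}\label{conc}
The function $f$ has Lipschitz constant at most $8$. Under the weight
(\ref{block}),
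\begin{equation}
\av{\,|X/n-f(h)|\,}\le20\e .
\end{equation}
\end{lemma}

\pf The first claim is (\ref{var}), since $r_k\le n/2$. If $S_0\ge2$, then all
values of $S$ lie on one side of zero. A single configuration is admissible and
there is nothing more to prove. Otherwise $|Y-1|\le2$, and at fixed $k$ the
weight is $e^{\theta X}$ with $|\theta-h|\le2\e$. By (\ref{var}) and
(\ref{step}) the average in question is at most $\sqrt{8/n}+16\e+2/n$. This is
less than $20\e$ because $n\ge\e^{-2}$ and $\e\le1/4$. \eop

Now choose a free spin $i$ in the block. Let $Z^{\pm}(h)$ be the admissible
partition function of the block after $\s_i$ has been clamped to $\pm1$, and
put $L(h)=\log[Z^+(h)/Z^-(h)]$. The next lemma is the key estimate. It holds
however many spins have been removed or clamped.

\begin{lemma}\label{key}
For $|h|,|h'|\le1/16$,
\begin{equation}
|L(h)-L(h')|\le64\,(|h-h'|+\e).
\end{equation}
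\end{lemma}

\pf Let $k$ count the plus spins among the $m$ other free spins. Then
$S=s_0+2k+\s_i$ for a fixed integer $s_0$.

Suppose first that $S_0\ge2$ for one of the two values of $\s_i$. Then all the
corresponding values of $S$ lie on one side of zero, say $S\ge2$; the other
side is symmetric. It follows that $S\ge0$ for both values of $\s_i$, and only
$k=0$ is admissible for either. So $L$ is affine, with slope $2\xi_i$.

In the remaining case all admissible configurations have $|S|\le1$. Their
values of $k$, for both values of $\s_i$, lie among three consecutive integers.
At fixed $\s_i$ and $k$ the weight is proportional to $e^{\theta X}$, where
\[
\theta=h+\e(S+b-1),\qquad|\theta|\le1 .
\]
Any two of these fields differ by at most $2\e$. Let $r$ be the largest $r_k$
among the admissible $k$.

Assume $r\le1/\e+2$. The derivative $L'(h)$ is the difference between the
averages of $X$ for $\s_i=1$ and $\s_i=-1$. Each of these is a mixture of
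averages at fixed $k$. Changing $\s_i$ changes such an average by $2$. Changing
$k$ changes it by at most $4$, by (\ref{step}). Changing $\theta$ changes it by
at most $32\e r$, by (\ref{var}). Hence $|L'|\le6+32\e r\le54$.

Assume finally $r>1/\e+2$. Then $r_k>1/\e$ for all admissible $k$, so these are
not at the ends of their range. The admissible values of $S$ are then the same
for both values of $\s_i$: either $\{0\}$ or $\{-1,1\}$. A value $S$ is
obtained with $(\s_i,k)=(1,k_S)$ and with $(-1,k_S+1)$. The logarithm of the
ratio of the two weights is
\[
L_S(h)=2\xi_i\theta+\log\frac{Z_{k_S}(\theta)}{Z_{k_S+1}(\theta)} .
\]
By (\ref{step}) this has Lipschitz constant at most $4$ in $\theta$. Since
$k_1=k_{-1}+1$, eq.~(\ref{second}) gives
\[
|L_1(h)-L_{-1}(h)|\le8\e+56\e=64\e .
\]
A ratio of two sums lies between the smallest and the largest ratio of
corresponding terms. Thus $L(h)$ lies between the extreme values of $L_S(h)$,
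and $|L(h)-L(h')|\le4|h-h'|+64\e$. \eop

\section{Estimating the cavity fields}

We can now prove Theorem \ref{low}(a). Given a cavity model and a free spin $i$
in block $v$, the base algorithm does the following:
{\tt\begin{enumerate}
\item clamp $\s_i=-1$ and form the functions $f_u$\\ of all the blocks
\item solve $x_u=f_u(-\kappa\sum_{u'\in\partial u}x_{u'})$ by iteration
\item put $h^*=-\kappa\sum_{u\in\partial v}x_u$ and return $L(h^*)$\\ as the
log-odds of $\s_i$
\end{enumerate}}
Since $8\kappa d\le1/2$, the map in step {\tt 2} is a contraction of $[-1,1]^K$
in the maximum norm. It has a unique fixed point $x$, and $O(\log t)$
iterations give $x$ within $\e$. The functions $f_u$ and $Z^\pm$ are built from
$O(n)$ terms, each a product of binomial coefficients and an exponential. So
$f_u$ and $L$ can be evaluated to the required additive precision in
polynomial time. These numerical errors change the output by $O(\e)$, by Lemma
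\ref{key}, and we disregard them.

Let $\av{\cdot}^-$ be the exact average with $\s_i$ clamped to $-1$, and put
\[
\delta=\max_u\av{\,|X_u/n-x_u|\,}^- .
\]
Condition on all blocks other than $u$ and apply Lemma \ref{conc}. This gives
$\delta\le20\e+8\kappa d\,\delta$, so that $\delta\le40\e$ and
$\av{|h_v-h^*|}^-\le3\e$.

Summing over block $v$ first, we find that the exact odds are
\begin{equation}
\frac{P(\s_i=1)}{P(\s_i=-1)}=\av{e^{L(h_v)}}^- .
\end{equation}
By Lemma \ref{key}, the variable $L(h_v)-L(h^*)$ is bounded by an absolute
constant, and its absolute value has average $O(\e)$. Therefore
\[
\log\av{e^{L(h_v)-L(h^*)}}^-=O(\e),
\]
which proves part (a) with an absolute constant $C$. \eop

\section{Results: the error cannot be reduced}
\label{hard}

We turn to Theorem \ref{low}(b). No spin is removed or clamped in this section,
and the constants in $O(\cdot)$ are absolute.

The admissible configurations have $Y_v=1+s_v$ with $s_v=\pm1$. If $b_v=1$ both
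signs are allowed, and otherwise $s_v=b_v-1$. The first term of (\ref{ham}) is
the same for all allowed $s$. Hence the probability of $s$ is proportional to
$W(s,\e)$, where
\[
W(s,\eta)=\sum_{\s:\,Y=1+s}
\exp\Big[\eta\sum_vs_vX_v-\frac{\kappa}{n}\sum_{(uv)}X_uX_v\Big].
\]
We write $\av{\cdot}_{s,\eta}$ for the corresponding average, and $\Ad$ for the
adjacency matrix of $G$.

\begin{lemma}\label{lin}
For all $s$, $v$ and $0\le\eta\le\e$,
\begin{equation}
\av{X_v/n}_{s,\eta}=\eta\,[(I+\kappa\Ad)^{-1}s]_v+O(\e/\sqrt D).
\end{equation}
\end{lemma}

\pf Consider one block with weight $e^{\theta X}$ and no constraint on $Y$. Its
spins are independent, $\av{X}=n\tanh\theta$, and ${\rm Var}\,Y\le n$. Also
$\av{Y}=0$, because the labels are balanced. By (\ref{step}) the conditional
average of $X$ is a $1$-Lipschitz function of $Y$. At $Y=0$ or $Y=2$ it
therefore differs from $n\tanh\theta$ by at most $\sqrt n+2$. Together with
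(\ref{var}), this shows that, given the other blocks, the average of
\[
|X_v/n-\tanh(\eta s_v+h_v)|
\]
is $O(n^{-1/2})$.

Put $z=\eta(I+\kappa\Ad)^{-1}s$. Then $|z_v|\le2\e$ and
$z_v=\eta s_v-\kappa\sum_{u\in\partial v}z_u$. Since $\tanh$ is $1$-Lipschitz
and $\tanh z_v=z_v+O(\e^3)$, the quantity
$\delta=\max_v\av{|X_v/n-z_v|}_{s,\eta}$ satisfies
\[
\delta\le O(n^{-1/2}+\e^3)+\kappa d\,\delta .
\]
Finally $n^{-1/2}=\e/\sqrt D$, and $\e^3\le\e/\sqrt D$ by the choice of $t_0$.
\eop

By (\ref{ratio}), reversing one sign changes $\log W(s,0)$ by $O(1)$. Moreover
$\partial_\eta\log W=\sum_vs_v\av{X_v}_{s,\eta}$. Integrating Lemma \ref{lin}
and using $\e^2n=D$, we obtain
\[
\log W(s,\e)={\rm const}+\frac D2\,s^T(I+\kappa\Ad)^{-1}s+O(K\sqrt D),
\]
where the constant does not depend on $s$. The matrix $(I+\kappa\Ad)^{-1}$
differs from $I-\kappa\Ad$ by at most $2\kappa^2d^2$ in operator norm. In
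addition $s^T\Ad s$ equals a constant minus $4\,{\rm cut}(s)$. Thus
\begin{eqnarray}
\log W(s,\e)&=&{\rm const}+2\kappa D\,{\rm cut}(s)\nonumber\\
&&+\,O\big(K\kappa^2d^2D+K\sqrt D\big).\label{cut}
\end{eqnarray}

The hidden signs can be read from the magnetizations. Indeed, averaging Lemma
\ref{lin} over $s$ gives
\begin{equation}
\av{s_v}=\frac1{\e n}\Big(\av{X_v}+\kappa\sum_{u\in\partial v}\av{X_u}\Big)
+O(D^{-1/2}).
\end{equation}
If all $\av{\s_i}$ are known within $\e/10$, this determines $\av{s_v}$ within
$17/160+O(D^{-1/2})$, which is less than $1/3$ for large $D$.

Start with $b\equiv1$ and treat the vertices in turn. At vertex $v$, estimate
$\av{s_v}$ in the current model, choose $s_v$ to be the sign of the estimate,
and set $b_v=1+s_v$. The chosen value has probability at least $1/3$ in the
current model, and changing $b_v$ conditions the distribution of $s$ on that
value. The final $s$ therefore has probability at least $3^{-K}$ in the
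initial model. In particular $W(s,\e)\ge3^{-K}\max_{s'}W(s',\e)$. By
(\ref{cut}),
\begin{equation}
{\rm cut}(s)\ge\max_{s'}{\rm cut}(s')
-O\Big(\kappa d^2+\frac1{\kappa\sqrt D}\Big)K .
\end{equation}
Choose first $\kappa$ small and then $D$ large, so that the loss is less than
$\gamma K$. This completes the proof of Theorem \ref{low}. \eop

\section{Weak interactions and Belief Propagation}

The construction above relies on strong couplings to make $Y$ take only two
values. With weak couplings we obtain a smaller exponent, but the starting
algorithm can then be BP itself.

\begin{theorem}\label{weak}
For every $a<1/4$ there is a family of Ising models with
$\sum_j|J_{ij}|\le2$ and $|H_i|\le1$, and a parameter $\e\le N^{-a}$, such
that:

(a) on every cavity model, every fixed point of BP gives all marginals with
relative error $O(\e)$;

(b) there is a polynomial-time base algorithm with error $O(\e)$;

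(c) it is NP-hard to compute the magnetizations with additive error $\e$.
\end{theorem}

\subsection{The models}

Let $G$ be as before, with $K$ large. Fix an integer $p\ge3$ such that
$p/(8+4p)\ge a$, and put
\[
\e=K^{-p},\qquad\kappa=K^{-2},\qquad n=K^7\e^{-4},\qquad N=Kn .
\]
Then $\e\le N^{-a}$. Each vertex is again a block of $n$ spins, and $x_v$ is
the sum of its spins divided by $n$. For $b\in\{0,\pm2d\}^K$ the weight is
$\exp\{n[\frac12\sum_vx_v^2+\e^2q(x)]\}$, where
\begin{equation}
q(x)=\frac12\sum_vx_v^2-\kappa\sum_{(uv)}x_ux_v+\kappa\e\sum_vb_vx_v .
\end{equation}
The couplings and fields satisfy the bounds in the theorem. In this section
$\|\cdot\|$ is the maximum norm, and constants may depend on $d$ and $p$.

Fix a cavity model. Let $\rho_vn$ spins of block $v$ be free, and let $c_vn$ be
the sum of its clamped spins. With $I(y)=\int_0^y{\rm atanh}\,z\,dz$, define
\begin{eqnarray*}
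\phi_v(x)&=&\rho_v\,I\big((x-c_v)/\rho_v\big)-x^2/2,\\
\Phi(x)&=&\sum_v\phi_v(x_v)-\e^2q(x).
\end{eqnarray*}
If $\rho_v=0$, then $x_v$ is fixed at $c_v$ and we omit $\phi_v$.

Up to a common factor, the total weight of an attainable $x$ lies between
$(n+1)^{-K}e^{-n\Phi(x)}$ and $e^{-n\Phi(x)}$. There are at most $(n+1)^K$ such
points, and one of them is within $O(K\log n/n)$ of the minimum of $\Phi$ in
value. Since $nK^{-5}\e^4=K^2$, with probability at least $1-e^{-K}$ we have
\begin{equation}
\Phi(x)\le\min\Phi+K^{-5}\e^4 .\label{near}
\end{equation}

\subsection{Accuracy of BP}

Let $g_v(h)$ minimize $\phi_v(x)-hx$, with $g_v=c_v$ if $\rho_v=0$.
Differentiating gives $\phi_v''(x)\ge(x-c_v)^2$. Integrating once and twice, we
find
\begin{equation}
|g_v(h)-g_v(h')|\le(12|h-h'|)^{1/3},\label{holder}
\end{equation}
and that $\phi_v(x)-hx$ exceeds its minimum by at least $|x-g_v(h)|^4/36$.

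Put $h_v(x)=\e^2\partial_vq(x)$ and $(Tx)_v=g_v(h_v(x))$. Since
$\|h(x)-h(x')\|\le2\e^2\|x-x'\|$, eq.~(\ref{holder}) implies
\begin{equation}
\|Tx-Tx'\|\le\max\big(\tfrac12\|x-x'\|,\,7\e\big).\label{contr}
\end{equation}
Replacing $x_v$ by $(Tx)_v$ lowers $\Phi$ by at least $|x_v-(Tx)_v|^4/36$,
because $q$ is convex in each coordinate. A minimizer $x^*$ of $\Phi$ is
therefore a fixed point of $T$, and (\ref{contr}) gives, for every $x$,
\begin{equation}
\|x-x^*\|\le2\|x-Tx\|+7\e .\label{resid}
\end{equation}
For the same reason, every $x$ satisfying (\ref{near}) has $\|x-Tx\|=O(\e)$,
and so lies within $O(\e)$ of $x^*$.

The field that the other spins exert on a free spin $i$ of block $v$ is
$x_v+h_v(x)+O(1/n)$, and $\av{\s_i}$ is the average of its hyperbolic tangent.
It follows that
\begin{equation}
\av{\s_i}=\tanh\big(x^*_v+h_v(x^*)\big)+O(\e).\label{true}
\end{equation}
All fields are bounded, so additive and relative errors are equivalent. By
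(\ref{contr}), $O(\log N)$ iterations of $T$ find $x^*$ within $O(\e)$. This
proves (b).

At a fixed point of BP, the estimated magnetizations are
\[
m_i=\tanh\Big[H_i+\sum_j{\rm atanh}\big(m_{j\to i}\tanh J_{ij}\big)\Big],
\]
where $|m_{j\to i}-m_j|\le|J_{ij}|=O(1/n)$. Let $x$ be the vector of block
averages of the $m_i$, including the clamped spins. The bracket equals
$x_v+h_v(x)+O(1/n)$. Hence $\phi_v'(x_v)=h_v(x)+O(1/n)$, and (\ref{holder})
gives $\|x-Tx\|=O(n^{-1/3})=O(\e)$. Comparing (\ref{resid}) with (\ref{true})
proves (a).

\subsection{Hardness}

With all spins free, $\phi_v(x)=x^4/12+O(x^6)$ and $\|T0\|\le\e$. By
(\ref{resid}), every $x$ satisfying (\ref{near}) has the form $x=\e z$ with
$\|z\|=O(1)$. For such points
\[
\frac{\Phi}{\e^4}={\rm const}+\sum_v\frac{(z_v^2-3)^2}{12}+\kappa E(z)
+O(K^{-5}),
\]
where $E(z)=\sum_{(uv)}z_uz_v-\sum_vb_vz_v$.

Let $s_v$ be the sign of $z_v$ and $\delta_v=|z_v-\sqrt3s_v|$. Let $E_0$ be the
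minimum of $E(\sqrt3s')$ over sign vectors $s'$. We have
$(z_v^2-3)^2\ge3\delta_v^2$ and $E(z)=E(\sqrt3s)+O(\sum_v\delta_v)$. Comparing
$x$ with the best of the points $\sqrt3\e s'$, and using
$O(\kappa\delta_v)\le\delta_v^2/8+O(\kappa^2)$, we get
\[
\frac18\sum_v\delta_v^2+\kappa\big[E(\sqrt3s)-E_0\big]=O(K^{-3}).
\]
So every $\delta_v$ is $o(1)$, and $E(\sqrt3s)=E_0+o(1)$.

If $b_vs_v<0$, reversing $s_v$ lowers $E(\sqrt3s)$ by at least $(4\sqrt3-6)d$.
Hence $s$ agrees in sign with all the nonzero $b_v$. Among such vectors
$E(\sqrt3s)$ equals a constant minus $6\,{\rm cut}(s)$. Thus, with probability
at least $1-e^{-K}$, $s$ is a maximum cut subject to the signs prescribed by
$b$, and $x_v=(\sqrt3s_v+o(1))\e$.

Now estimate the magnetization of a spin in block $v$ with error $\e$. Since
$1<\sqrt3$, the sign of the estimate is the value of $s_v$ in at least one of
these maximum cuts. Set $b_v$ to $2d$ times that sign and repeat with the next
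vertex. Starting from $b=0$, we find a maximum cut of $G$. This proves (c).
\eop

\section{Discussion}

Accuracy under removal and clamping does not by itself make an inference
algorithm improvable. Every rational exponent $0\le a<1/2$ is the best one
attainable in polynomial time for some family of Ising models, unless
NP${}\subseteq{}$BPP. Once the exponent reaches $1/2$, every precision becomes
attainable in randomized polynomial time.

The lower bounds hold for all algorithms, so they do not depend on how the
cavity equations are truncated or solved. Under Gap-ETH, a hierarchy whose
order $k$ costs $N^{O(k)}$ needs $k=\Omega(\e^2N/\log N)$ to gain more than a
constant factor on the models of Corollary \ref{cor}(ii). Theorem \ref{weak}
shows that it is not enough even to know that all BP fixed points, on all
cavity graphs, are accurate to a power of $N$. That theorem concerns fixed
points, and makes no claim about the convergence of a particular update
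schedule.

Our results do not contradict the scaling observed in \cite{RWK} on sparse
random graphs away from the phase transition. They show that a proof of it must
use more than the accuracy of the lowest level. Two questions remain open. For
bounded total coupling we only locate the threshold exponent between $1/4$ and
$1/2$. For bounded degree and bounded couplings, Theorem \ref{up} applies but
our lower bounds do not.

\section{Relation with other approaches}

The closest earlier result is the theorem of Sinclair and Jerrum \cite{SJ}
recalled in the Introduction. It tolerates a polynomial error in each partition
function. Theorem \ref{up} tolerates an error in each ratio of partition
functions, and gains a square root because these errors average out along a
sample. This use of importance weights goes back at least to Knuth
\cite{Knuth}; their cost is analyzed in general in \cite{CD}.

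Approximate inference is known to be NP-hard in general \cite{DL}. What is
specific to Theorem \ref{low} is that the hard models are also efficiently
solvable, under every removal and clamping, to within a constant factor of the
precision at which they become hard. The strategy of replacing the vertices of
a maximum cut instance by gadgets with two phases is that of Sly \cite{Sly}.
Curie--Weiss gadgets, as in Theorem \ref{weak}, were used for Ising models with
spectral constraints in \cite{GKK}. A strong antiferromagnetic term of rank one
was used to impose a linear constraint in \cite{KLR}. Here such a term serves to
store the phase in the last unit of a sum. Lemma \ref{key} shows that this
keeps it hidden down to the scale $n^{-1/2}$, compared with $n^{-1/4}$ for the
nearly critical blocks of Theorem \ref{weak}.

Positive results on bootstrapping use additional structure. Moitra \cite{Moitra}
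refines crude bounds on marginals by linear programming in the regime of the
Lov\'asz local lemma. Feng and Yin \cite{FY} relate local inference to strong
spatial mixing. The loop corrections of Mooij and Kappen \cite{MK}, like those
of \cite{MR,RWK}, accept general estimates of the cavity distributions, and
their polynomial-time versions are subject to our lower bounds. On random
regular graphs, arbitrary precision has recently been obtained for the
partition functions of several antiferromagnetic models in the replica
symmetric phase \cite{CWZ,BHLLR}. Those proofs rest on the absence of complex
zeros rather than on the accuracy of a base algorithm.

\appendix
\section{Spins with a fixed sum}
\label{app}

We prove Lemma \ref{fixed}. Put $w_i=e^{2\theta\xi_i}$. Up to a factor that
does not depend on $k$, $Z_k$ is the elementary symmetric polynomial $e_k(w)$.
We use Newton's inequality $e_{j-1}e_{j+1}\le e_j^2$, which holds for any set
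of positive variables. Let $p_i^{(k)}$ be the probability that $\s_i=1$ when
there are $k$ plus spins.

For two spins, the probabilities of $++$, $--$, $+-$ and $-+$ are proportional
to $w_iw_{i'}e_{k-2}$, $e_k$, $w_ie_{k-1}$ and $w_{i'}e_{k-1}$, where the
polynomials are those of the other $m-2$ variables. By Newton's inequality
their covariance is not positive. Let $j$ count the plus spins with $\xi_i=1$.
Then
\[
{\rm Var}\,j\le\sum_ip_i^{(k)}\big(1-p_i^{(k)}\big)\le r_k .
\]
At fixed $k$ we have $X=4j+{\rm const}$, which proves (\ref{var}).

Next, $p_i^{(k)}=w_ie_{k-1}/(e_k+w_ie_{k-1})$, with the polynomials of the
other $m-1$ variables. By Newton's inequality this does not decrease with $k$.
The increments $p_i^{(k+1)}-p_i^{(k)}$ are therefore nonnegative, and they sum
to one. Since $\av{X}_{k,\theta}=\sum_i\xi_i(2p_i^{(k)}-1)$, this proves
(\ref{step}).

Finally, counting the ways of adding one plus spin gives
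\[
U_k:=(k+1)\frac{Z_{k+1}}{Z_k}=\sum_iw_i\big(1-p_i^{(k)}\big).
\]
For $|\theta|\le1$ all the $w_i$ lie in $[e^{-2},e^2]$, which proves
(\ref{ratio}). It also gives $0\le U_{k-1}-U_k\le e^2$. Hence
\begin{eqnarray*}
1\le\frac{Z_k^2}{Z_{k-1}Z_{k+1}}&=&\frac{k+1}{k}\,\frac{U_{k-1}}{U_k}\\
&\le&\Big(1+\frac1k\Big)\Big(1+\frac{e^4}{m-k}\Big),
\end{eqnarray*}
and (\ref{second}) follows from $1+e^4<56$. \eop

\end{document}
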